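# Cluster Identification Below the Nearest-Neighbor Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a sample is drawn from a density on a bounded region of $\mathbb R^d$, $d\ge2$, which is at least $p$ on several smoothly bounded clusters and at most $q<p$ elsewhere. The clusters are at least $u$ apart. We ask how many points are needed before the components of some graph reproduce the clusters exactly. For $u\to0$, with dimension, curvature bound and density levels fixed, we determine the worst-case answer, including its constant. It is proportional to $u^{-(d+1)/2}\log(1/u)$. A graph built from local likelihood comparisons, using the model parameters, attains this threshold, and no procedure does better. The $\varepsilon$-graph and the mutual and symmetric $k$-nearest-neighbor graphs need order $u^{-d}\log(1/u)$ points, however they are tuned. We also show that the number of clusters can be found from order $u^{-(d+1)/2}$ points and not from fewer. The lower bounds assume that the curvature radius is small compared with the region and with $p^{-1/d}$.

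## 1 Introduction

Graph-based clustering starts by deciding which sample points count as neighbors. Maier et al. (2007) proposed a test for this decision, called cluster identification: the connected components of the graph should coincide with the clusters of the underlying distribution. They considered smoothly bounded clusters at a positive distance $u$ from each other, compared two kinds of nearest-neighbor graphs, and optimized $k$. Behind their comparison lies a larger question: which graph is best among all graphs, and how well does it do? We answer this question, in the worst-case sense, for narrow gaps in a fixed dimension $d\ge2$.

Let the clusters lie in a fixed ball and have curvature radius at least $\kappa$. Let the density be at least $p$ on the clusters and at most $q<p$ elsewhere. As $u\to0$, identification has a sharp threshold at the sample size

$$n^*(u)=\frac{(d-1)\log(\kappa/u)}{2K_d\,(\sqrt p-\sqrt q)^2\,\kappa^{(d-1)/2}\,u^{(d+1)/2}}.\tag{1}$$

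Here $K_d$ is the value of an explicit extremal problem, and $K_2\approx1.4109$. Above the threshold, a graph that we construct from $\kappa,p,q,u$ groups all cluster points correctly with high probability. Below it, no procedure does so reliably. At the threshold the gap has order $(\log n/n)^{2/(d+1)}$, far less than the spacing $n^{-1/d}$ of the sample. Exact identification is therefore possible even when some points have their nearest neighbor in another cluster. We also obtain the optimal error exponent for small $u$, and we show that counting the clusters is easier by exactly the logarithmic factor. All lower bounds use the size condition (2) below.

Neighborhood graphs have been analyzed as clustering tools by Brito et al. (1997), Biau et al. (2007), Maier et al. (2007, 2009) and Kinger et al. (2026), among others. Their guarantees need gaps of order at least $(\log n/n)^{1/d}$. Without a curvature bound, this scale is nearly optimal (Chaudhuri and Dasgupta, 2010; Arias-Castro, 2011). The closest work to ours is that of Arias-Castro et al. (2011), who use smoothness to separate clusters concentrated near lower-dimensional surfaces at much smaller distances. Their gain comes from the thinness of the clusters, and their separation condition returns to the usual one for clusters of fixed thickness. The exponent $2/(d+1)$ is familiar from the estimation of a single smooth set (Korostelev and Tsybakov, 1993; Rodríguez Casal, 2007). However, a rolling ball condition on the union of the clusters would force $u\ge2\kappa$.

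Several of our methods have models elsewhere. Sharp constants arise from extremal problems in sup-norm estimation (Korostelev, 1993; Donoho, 1994). The factor $(\sqrt p-\sqrt q)^2$, and the plan of finding rough clusters before deciding single points, parallel exact recovery in block models (Abbe et al., 2016). Scanning thin smooth regions follows Arias-Castro et al. (2006). Bounding a second moment through the overlap of two random structures follows Arias-Castro et al. (2008).

Throughout, $X_1,\dots,X_n$ is an i.i.d. sample and $N(A)$ is the number of sample points in $A$. We write $B(x,r)$ for a closed ball, $\eta_d$ for the volume of the unit ball, $d(x,A)$ for the distance from a point to a set, and $\pi_e$ for the projection orthogonal to a unit vector $e$. The standard graphs are:

- $G_{\rm eps}(n,\varepsilon)$, which joins points at distance at most $\varepsilon$;
- $G_{\rm sym}(n,k)$, which joins two points if one is among the $k$ nearest neighbors of the other;
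- $G_{\rm mut}(n,k)$, which joins them if this holds in both directions.

## 2 Between- and within-cluster connectivity for narrow gaps

A *cluster* is a nonempty compact connected set $C\subset\mathbb R^d$ with the following property. At each $x\in\partial C$ there is a unit vector $\nu(x)$ such that $B(x-\kappa\nu(x),\kappa)\subset C$ and the interior of $B(x+\kappa\nu(x),\kappa)$ misses $C$. The outer ball may meet other clusters.

Fix $R>0$ and $0\le q<p$. The class $\mathcal P(u)$ consists of the probability densities $f$ on $B(0,R)$ for which there are clusters $C^{(1)},\dots,C^{(m)}\subset B(0,R)$, $m\ge1$, at pairwise distance at least $u$, such that

$$f\ge p\ \text{ on } S=\textstyle\bigcup_iC^{(i)},\qquad f\le q\ \text{ outside } S.$$

The noise-free case is $q=0$. A partition of the sample *identifies the clusters* if two sample points in $S$ share a block exactly when they lie in the same cluster. A graph identifies the clusters if its components do. Let $\mathcal E_n(u)$ be the infimum, over all procedures, of the largest failure probability on $\mathcal P(u)$. Procedures may be randomized and may use $d,\kappa,R,p,q,u$. For the lower bounds we need room to build examples, and we assume

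$$R\ge6\kappa,\qquad 2p\,\eta_d(6\kappa)^d\le1.\tag{2}$$

By rescaling we take $\kappa=1$ wherever $\kappa$ is not displayed. Positive constants $c,c'$ and those implied by $O(\cdot)$ may change from line to line. They may depend on the fixed parameters, but never on $u$, $n$ or $f$.

We use three standard facts (for the first two see Federer, 1959, and Walther, 1999). The *depth* of $x\in C$ is $d(x,\partial C)$.

- **(F1)** The boundary $\partial C$ is a $C^1$ hypersurface with 1-Lipschitz normal $\nu$. Hence for each $\gamma>0$ there is an $s>0$ with the following property. If $x\in\partial C$ and $\|e-\nu(x)\|\le s$, then within $B(x,s)$ the cluster is the region below the graph, in direction $e$, of a function with $(1+\gamma)$-Lipschitz gradient.
- **(F2)** For $s\le1$, moving each point of depth $t<s$ inward by $s-t$ along the normal retracts $C$ continuously onto the set $C_s$ of points of depth at least $s$. In particular, $C_s$ is connected.
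- **(F3)** A ball of radius $1/10$ meets at most two clusters, since three points at mutual distance at least 2 do not fit in a ball of radius $1.1$. With (F1), it follows that the $s$-neighborhood of $\partial S$ has volume $O(s)$ for $s\le1$.

### 2.1 Between-cluster connectivity of the standard graphs

Write points as $(z,t)\in\mathbb R^{d-1}\times\mathbb R$. Let $\Gamma^\pm$ be the set of points within distance 2 of the disc $\{(z,\pm2):\|z\|\le3\}$. These two convex bodies share a flat face at height 0. The ball $B_0=B((0,-2),1)$ lies well inside $\Gamma^-$.

**Proposition 1 (Failure of $G_{\rm eps}$, $G_{\rm sym}$ and $G_{\rm mut}$).** *Assume (2). There are a constant $c_0>0$ and, for small $u$, densities in $\mathcal P(u)$ with the following property. If $u\to0$, $n\to\infty$ and $n\le c_0u^{-d}\log(1/u)$, then with probability tending to one none of the three graphs identifies the clusters for any $k\ge1$ or $\varepsilon>0$.*

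*Proof.* Take the clusters $\Gamma^\pm\pm(0,u/2)$. Give them density $p$, and spread the remaining mass uniformly over $B_0$.

Let $s=\max\{u,n^{-1/d}\}$. Choose at least $cs^{-(d-1)}$ points $y$ of height 0 and norm at most 1 such that the balls $B(y,10s)$ are disjoint. Call $y$ good if each of the balls $B(y\pm(0,2s),s)$ contains exactly one sample point and $B(y,10s)$ contains no others. These two points then lie in different clusters and are each other's nearest neighbors.

If the sample size is Poisson with mean $n$, the points $y$ are good independently, each with probability at least $ce^{-c'ns^d}$. Conditioning on the size being $n$ costs a factor of at most $3\sqrt n$. Thus

$$\mathrm P(\text{no good } y)\le3\sqrt n\,\exp\big(-cs^{-(d-1)}e^{-c'ns^d}\big),$$

which tends to zero if $c'c_0\le1/2$. Mutual nearest neighbors are adjacent in both kNN graphs for every $k$. In $G_{\rm eps}$ they are either adjacent or both isolated, and with probability tending to one their clusters contain further sample points. □

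### 2.2 Connectivity of the ellipsoid graph

A gap of width $u$ between smooth clusters contains flat ellipsoids that are much larger than a ball of diameter $u$. Without noise, this observation already gives a simple graph with the optimal order of sample size.

Let $u\le2\kappa$, $b=u/2$ and $a=\sqrt{\kappa b}$. For a unit vector $e$, let $E_e$ be the open ellipsoid centered at 0 with semi-axis $b$ along $e$ and all other semi-axes equal to $a$. Its volume is $v=\eta_d\kappa^{(d-1)/2}(u/2)^{(d+1)/2}$. Call a point $y$ *void* if $y+E_e$ contains no sample point for some $e$. The *ellipsoid graph* $G_{\rm ell}$ joins two sample points if the segment between them contains no void point.

**Proposition 2 (Identification of one cluster in $G_{\rm ell}$).** *Suppose the density is at least $p$ on a cluster $C$ and vanishes on $\{x:0<d(x,C)<u\}$. Then for every $n$, the sample points in $C$ form a component of $G_{\rm ell}$ with probability at least*

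$$1-\big(48\sqrt{2\kappa/u}\big)^d\,\frac{\operatorname{vol}(C)}{v}\,\exp(-8^{-d}npv).$$

*Proof.* All radii of curvature of $E_e$ are at most $a^2/b=\kappa$. By Blaschke's rolling theorem, $\overline E_e$ lies in every $\kappa$-ball that it touches from the inside, and every $\kappa$-ball is a union of translates of $\overline E_e$.

*Isolation.* A segment from $C$ to a sample point outside $C$ contains a point $y=x+b\nu(x)$ with $x\in\partial C$. The ellipsoid $y+E_{\nu(x)}$ lies in the open outer ball at $x$. It also lies in the open inner ball shifted by $u\nu(x)$. Hence it lies in $\{0<d(\cdot,C)<u\}$, and $y$ is void.

*Connectedness.* Suppose that every set $y+\frac12E_e$ contained in $C$ contains a sample point. For each $e$, any $x\in C$ lies in some translate $y+\overline E_e\subset C$. The set $\frac12(x+y)+\frac12E_e$ is then contained in both $C$ and $x+E_e$, so $x$ is not void. Hence the sample points in any $\kappa$-ball inside $C$ form a clique. Two such balls with centers at most $\kappa$ apart share a translate of $\frac12E_e$, and thus a sample point. Connectedness follows from (F2).

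*Probability.* Take a $(b/a)$-net of at most $(3a/b)^d$ directions. The norm with unit ball $E_e$ is given by $\|x\|_e^2=\|x\|^2/a^2+(b^{-2}-a^{-2})\langle x,e\rangle^2$. Therefore $E_{e'}\subset2E_e$ whenever $\|e-e'\|\le b/a$.

For each net direction $e'$, choose a maximal set of points $y'$ that satisfy $y'+\frac18E_{e'}\subset C$ and are $\frac18$-separated in $\|\cdot\|_{e'}$. There are at most $16^d\operatorname{vol}(C)/v$ of them. Every $y+\frac12E_e\subset C$ contains one of the sets $y'+\frac18E_{e'}$, and each of these is empty with probability at most $\exp(-8^{-d}npv)$. □

As with the mutual kNN graph, the guarantee does not involve the shapes or densities of the other clusters. We now turn to the exact constant and allow noise.

## 3 The ambiguous point bound

The isolated point heuristic of Maier et al. (2007) suggests that connectivity is decided by single points. An analogous principle holds for arbitrary procedures. Here the obstacle is a point for which the data cannot tell on which side the gap passes. To move past a point, the gap must bend by its own width, and the cheapest such bend is described by

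$$K_d=\inf\Big\{\int_{\mathbb R^{d-1}}|h|\ :\ h(0)=1,\ \nabla h\text{ is 2-Lipschitz}\Big\}.$$

We call these functions $h$ *admissible*. We also set

$$V=K_d\,\kappa^{(d-1)/2}u^{(d+1)/2},\qquad I=(\sqrt p-\sqrt q)^2,\qquad\lambda=nIV.$$

The number $\lambda$ is invariant under rescaling, and $n=n^*(u)$ corresponds to $\lambda=\frac{d-1}2\log(\kappa/u)$.

**Proposition 3 (Properties of $K_d$).** *Let $\delta\in(0,1)$.*

*(a) We have $2\eta_{d-1}/(d+1)\le K_d\le2^{(d-1)/2}\eta_{d-1}$.*

*(b) Some admissible $h$ with compact support has $\int|h|\le(1+\delta)K_d$.*

*(c) There is a $T$ such that every function $h$ on $B(0,T)\subset\mathbb R^{d-1}$ with 2-Lipschitz gradient and $|h(0)|\ge1$ satisfies $\int\min\{|h|,1\}\ge(1-\delta)K_d$.*

*Proof.* (a) The lower bound follows from $h(z)+h(-z)\ge2(1-\|z\|^2)$. For the upper bound, take $1-\|z\|^2$ up to radius $1/\sqrt2$, then $(\sqrt2-\|z\|)^2$ up to radius $\sqrt2$, and zero beyond.

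(b) An integrable function with Lipschitz gradient tends to zero at infinity, together with its gradient. Multiply a nearly optimal $h$ by a cutoff that falls from 1 to 0 between radii $s$ and $s+1$. The Lipschitz constant of the gradient becomes at most $2+o(1)$ as $s\to\infty$, and a dilation by $1+o(1)$ corrects it.

(c) There is a $T_0$ such that $\int_{B(0,T_0)}|h|\ge(1-\delta/2)K_d$ whenever $h(0)=1$ and $\nabla h$ is 2-Lipschitz on this ball. Indeed, a sequence of counterexamples on growing balls would have bounded gradients at 0. The Arzelà–Ascoli theorem and Fatou's lemma would then contradict the definition of $K_d$.

Start at $z=0$. If $|h|\le(1+\delta/2)|h(z)|$ on $B(z,T_0)$, then on this ball

$$\min\{|h|,1\}\ge\frac{|h|}{(1+\delta/2)|h(z)|}.$$

The claim then follows by applying the previous paragraph to $h(z+\cdot)/h(z)$. Otherwise, move to a point of the ball where $|h|$ is larger by a factor $1+\delta/2$, and repeat. After a bounded number of moves we have $|h(z)|\ge10$. Then $|h|\ge1$ on half of $B(z,3)$, and this half has volume at least $K_d$ by (a). □

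For $d=2$ the extremal problem is a classical one of Landau–Kolmogorov type, whose solution oscillates infinitely often as in the control problem of Fuller (1960). We include the computation for completeness.

**Proposition 4 (The planar constant).** *Let $A(\mu)=(1-\mu^2)\sqrt{(1+\mu^2)/2}+\frac43\mu^3$. Then $K_2=2A(\mu)/(1-\mu^3)\approx1.4109$, where $\mu\in(0,1)$ solves $\mu+1/\mu=4+2\sqrt5$.*

*Proof.* Move the maximum of $|h|$ to the origin, rescale, and reflect the cheaper half. Thus we may assume that $h$ is even and $|h|\le h(0)=1$. Write $\inf h=-\mu^2$ with $\mu\in[0,1]$. Then $h'^2\le4\min\{1-h,h+\mu^2\}$.

Let $s$ be the first positive point with $h(s)=-\mu^2$. If there is none, then $\mu=0$ and we put $s=\infty$. We have

$$\int_0^s|h|\ge\int_{-\mu^2}^1\frac{|y|\,dy}{2\sqrt{\min\{1-y,y+\mu^2\}}}=A(\mu).$$

Reflecting at $s$ and rescaling gives $\int_s^\infty|h|\ge\mu^3K_2/2$. Hence $K_2\ge\min_{\mu<1}2A(\mu)/(1-\mu^3)$.

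For equality, descend from 1 to $-\mu^2$ along two parabolic arcs, and repeat indefinitely with heights scaled by $-\mu^2$ and lengths by $\mu$. The derivative of the quotient has the sign of $4\mu\sqrt{2+2\mu^2}-(1-\mu)^3$, which vanishes only at the stated $\mu$. □

**Proposition 5 (Probability of ambiguous points).** *Assume (2) and let $\delta\in(0,1)$. There is a $c>0$ such that for small $u$ and all $n$,*

$$\mathcal E_n(u)\ge1-\exp\Big(-c\,u^{-(d-1)/2}\min\{1,\lambda\}\,e^{-(1+\delta)\lambda}\Big)-3e^{-cn}.$$

*Proof.* It suffices to prove the bound for small $\delta$, with $1+O(\delta)$ in the exponent. Take $h$ from Proposition 3(b), and put $u_1=(1+\delta)u$ and $u_2=(1+2\delta)u$. Choose $M\ge cu^{-(d-1)/2}$ sites $z_i$ such that the functions $h_i(z)=\frac12u_2\,h((z-z_i)/\sqrt{u_2})$ have disjoint supports in $B(0,1/2)$.

For independent uniform signs $\sigma_i$, let $g=\sum_i\sigma_ih_i$. Take the bodies $\Gamma^\pm\pm(0,u_1/2)$ and replace their facing sides by the graphs of $g\pm u_1/2$. Since $\nabla g$ is 1-Lipschitz, unit balls roll on both sides of these graphs, so we obtain two clusters. Since $\|\nabla g\|=O(\sqrt u)$, their distance is at least $u$. Put density $p$ on the clusters and $q$ in the gap above $\|z\|\le1$. Spread the remaining mass uniformly over $B_0$. This mass is at least $1/2$ and does not depend on $\sigma$.

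Let $D_i^+$ be the region that belongs to the gap when $\sigma_i=-1$ but not when $\sigma_i=+1$, and define $D_i^-$ symmetrically. The two regions have equal volume, at most $2\int|h_i|\le(1+O(\delta))V$. Changing $\sigma_i$ exchanges the density values $p$ and $q$ on them and changes the density nowhere else. The set

$$J_i=\{(z,t):\|z-z_i\|\le c\sqrt u,\ |t|\le\delta u/4\}$$

has volume at least $cV$. It lies in the lower cluster if $\sigma_i=+1$ and in the upper cluster otherwise.

Extend the sample to an infinite sequence. Let $n_1$ and $n_2-n_1$ be independent Poisson variables with means $(1-\delta)n$ and $2\delta n$. Reveal $n_1$, $n_2$ and the first $n_2$ points. Call site $i$ *ambiguous* if $D_i^+$ and $D_i^-$ contain equally many revealed points and $J_i$ contains one of the first $n_1$ points.

Two independent Poisson variables with means $a,b$ agree with probability

$$e^{-a-b}\sum_j\frac{(ab)^j}{j!^2}\ge\frac{c}{1+\sqrt{ab}}\,e^{-(\sqrt a-\sqrt b)^2},$$

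as the term $j=\lfloor\sqrt{ab}\rfloor$ shows. Hence the sites are ambiguous independently, each with probability $\pi\ge c\min\{1,\lambda\}e^{-(1+O(\delta))\lambda}$.

The likelihood factorizes over the sites. Given the revealed data, the signs of the ambiguous sites are therefore independent and uniform. Except with probability $3e^{-cn}$, we have $n_1\le n\le n_2$ and one of the first $n_1$ points lies in $B_0$. On this event the procedure sees only revealed points, and its output is correct for at most one choice of the ambiguous signs. Its success probability is thus at most $(1-\pi/2)^M+3e^{-cn}$. □

## 4 The likelihood graph

We now construct a graph $G_{\rm lik}$ that matches Proposition 5. It consists of a core, which avoids the gaps, and one further edge for each remaining point.

The construction has parameters $\gamma\in(0,1/12]$ and $L\ge1$. We put $r=L\sqrt u$ and assume that $r$ is small in terms of $d$, $R$ and $\gamma$. Divide space into cubes of diameter $r/4$, called *cells*, and keep those that meet $B(0,R)$. The *window* of a cell with center $w$ is $W=B(w,20r)$. On $W$ we consider the finite list of functions

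$$\varphi(x)=\langle x-w,e\rangle-a-u\,\chi\big(\pi_e(x-w)/\sqrt u\big),\tag{3}$$

where $e^\perp$ is identified isometrically with $\mathbb R^{d-1}$ and

- the *direction* $e$ ranges over a maximal $\sqrt u$-separated set of unit vectors;
- the *offset* $a$ ranges over the multiples of $\gamma u$ with $|a|\le40r$;
- the *profile* $\chi$ ranges over a $\gamma$-net, in supremum norm, of the functions on $B(0,20L)$ with $\chi(0)=0$, $\|\nabla\chi(0)\|\le2$ and $(1+\gamma)$-Lipschitz gradient.

A bounded subset of $C^{1,1}$ on the unit ball of $\mathbb R^{d-1}$ has a $t$-net of size $\exp(O(t^{-(d-1)/2}))$ (Kolmogorov and Tikhomirov, 1961). After rescaling, $\exp(c_\gamma L^{d-1})$ profiles therefore suffice, with $c_\gamma$ depending only on $d$ and $\gamma$. The last term in (3) is $O(r^2)$ and its gradient is $O(r)$, with absolute constants.

A *patch* is a set $P=\{x\in W:\varphi(x)\le0\}$ together with the function defining it. Both $W$ and $\emptyset$ occur as patches.

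**Proposition 6 (Approximation by patches).** *If a cluster $C$ meets $W$, then the list contains a function $\varphi$ such that for all $x\in W$,*

$$x\in C\ \Rightarrow\ \varphi(x)\le0,\qquad d(x,C)\le\max\{0,\varphi(x)+3\gamma u\}.$$

*If $\partial C$ meets $B(w,2r)$, it can be chosen with $|a|\le3r$.*

*Proof.* If $\partial C$ misses $W$, take the largest offset. Otherwise, let $x_0$ be the boundary point nearest to $w$, and choose $e$ within $\sqrt u$ of $\nu(x_0)$. By (F1), in coordinates centered at $w$, the cluster is locally the region below the graph of a function $g$ with $(1+\gamma)$-Lipschitz gradient.

Since $x_0-w$ is parallel to $\nu(x_0)$, we have $\|\pi_e(x_0-w)\|\le20r\sqrt u$. Hence $\|\nabla g(0)\|\le2\sqrt u$ and $|g(0)|\le\|x_0-w\|+r/2$. Choose $\chi$ within $\gamma$ of $(g(\sqrt u\,\cdot)-g(0))/u$, and choose $a\in[g(0)+\gamma u,\,g(0)+2\gamma u]$. Then $g\le a+u\chi(\cdot/\sqrt u)\le g+3\gamma u$. □

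### 4.1 Within- and between-cluster connectivity of the core

A *sheet* at $w$ is a set

$$\{x:\|\pi_e(x-w)\|\le r,\ u/4<\varphi(x)<u/2\},$$

where $\varphi$ is in the list and $|a|\le3r$. Every sheet lies in $B(w,4r)$ and has volume $v_0=\eta_{d-1}r^{d-1}u/4$. A sheet is *heavy* if it contains more than $nv_0(p+q)/2$ sample points, and a cell center $w$ is *full* if all its sheets are heavy.

For each full $w$, we join all pairs of sample points in $B(w,2r)$. The sample points in these balls are the *core points*, and the resulting graph is the *core graph*.

**Proposition 7 (Components of the core graph).** *There is a $c_d>0$, depending only on $d$, such that for every $f\in\mathcal P(u)$ the following hold with probability at least*

$$1-u^{-2d}\exp\big((c_\gamma-c_d\lambda)L^{d-1}\big).$$

*The core graph has exactly $m$ components, one inside each cluster. Every sample point of depth at least $5r$ is a core point. Every cell contained in $S$ contains a sample point.*

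*Proof.* We require that all sheets inside $S$ are heavy, that no sheet disjoint from $S$ is heavy, and that no cell inside $S$ is empty. By Chernoff's bound, a given sheet violates this with probability at most

$$\exp\big(-nv_0(p-q)^2/(8p)\big)\le\exp(-nIv_0/8).$$

A cell inside $S$ is empty with probability at most $\exp(-np(r/(4\sqrt d))^d)$. Both bounds are at most $\exp(-c_d\lambda L^{d-1})$. There are at most $u^{-2d}\exp(c_\gamma L^{d-1})$ sheets and cells, which gives the stated probability.

On this event,

$$B(w,4r)\subset S\quad\Longrightarrow\quad w\text{ is full}\quad\Longrightarrow\quad B(w,2r)\subset S.\tag{4}$$

The first implication is immediate. For the second, suppose $B(w,2r)\not\subset S$. If this ball misses $S$, so does any sheet with $a=0$. Otherwise the ball meets the boundary of a cluster $C$. The sheet supplied by Proposition 6 then lies outside $C$ and at distance less than $u$ from it, so it misses $S$. In both cases $w$ is not full.

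By (4), each ball $B(w,2r)$ with $w$ full lies in a single cluster $C$. Two such balls with centers at most $7r/2$ apart share a cell, and hence a sample point. All cells that meet the connected set $C_{5r}$ have full centers, so their balls belong to one component. By (F2), any other full center in $C$ is within $3r$ of $C_{5r}$, and hence within $7r/2$ of one of these centers. □

### 4.2 Attaching the remaining points

A *template* in $W$ is a pair $\tau=(P_1,P_2)$ of patches at distance at least $u'=(1-6\gamma)u$ from each other. Either patch may be empty. With $U=P_1\cup P_2$ and $0^0=1$, its likelihood is

$$\mathcal L(\tau)=p^{N(U)}\,q^{N(W\setminus U)}\,e^{-n(p-q)\operatorname{vol}(U)}.$$

Let $x$ be a sample point outside the core. In the window of its cell, choose a template of maximal likelihood *among those with $x\in P_1$*. If $e$ is the direction of this $P_1$, join $x$ to the core point nearest to $x-10re$, provided that core points exist. Ties are broken by a fixed rule. This completes the definition of $G_{\rm lik}$.

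For fixed $L$ and $\gamma$ there are $O(u^{-d/2})$ windows, with $O(u^{-d})$ templates each. The templates do not depend on the data. Once they are tabulated, the graph can be computed in time polynomial in $n$ and $1/u$.

Call a template $\tau'=(P_1',P_2')$ a *rival* of $\tau$ if some $x\in P_1\cap P_1'\cap B(w,r)$ satisfies

$$B(x-10re',7r)\not\subset P_1,$$

where $e'$ is the direction of $P_1'$. We write $U'=P_1'\cup P_2'$. The next proposition shows that a rival differs from $\tau$ by nearly the volume $2V$ seen in Section 3, or more, and that few rivals come close to this value.

**Proposition 8 (Volume and number of rivals).** *Let $\delta\in(0,1)$ and $A\ge1$. There are $L_0$ and $\gamma_0$, depending only on $d,\delta,A$, such that the following holds for fixed $L\ge L_0$ and $\gamma\le\gamma_0$ and all small $u$.*

*(a) Every rival $\tau'$ of a template $\tau$ satisfies $\operatorname{vol}(U\triangle U')\ge2(1-\delta)V$.*

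*(b) Each template has $O(1)$ rivals with $\operatorname{vol}(U\triangle U')\le2AV$.*

*Proof.* Choose $L_0$ with $\eta_{d-1}L_0^{d-1}>4AK_d$ and $L_0\ge T$, where $T$ comes from Proposition 3(c) applied with $\delta/2$. Take $w=0$. Consider any sequence $u\to0$ of templates $\tau$ and rivals $\tau'$ with $\operatorname{vol}(U\triangle U')\le2AV$. It suffices to prove the estimates below along a subsequence, with constants depending only on $d$ and $L$.

*Step 1: the two templates have opposite orientations.* Divide all lengths by $r$. Along a subsequence, the four patches converge to the intersections of $B(0,20)$ with closed half-spaces $H_1,H_2,H_1',H_2'$. We may also assume that $e'$ converges and that $x/r\to x_0\in H_1\cap H_1'\cap B(0,1)$.

Let $B^\circ$ be the open ball of radius 20. Within $B^\circ$, the two half-spaces of each template have disjoint interiors. Since $V=o(r^d)$, the sets $H_1\cup H_2$ and $H_1'\cup H_2'$ agree almost everywhere in $B^\circ$, and hence everywhere in $B^\circ$.

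The half-space $H_1'$ contains $B(x_0-10e',8)$. By the definition of a rival, $H_1$ does not. So the convex set $H_1'\cap B(0,19)$ contains $x_0\in H_1$ as well as a point outside $H_1$. This set is covered by $H_1\cup H_2$, so $H_1$ and $H_2$ meet in $B(0,19)$. They are therefore complementary, with a common boundary hyperplane $\Pi$ that meets $B(0,19)$. In particular, $H_1'\cup H_2'\supset B^\circ$.

Suppose $\Pi\ne\partial H_1'$. Then $\Pi\cap B^\circ$ contains a closed $(d-1)$-dimensional unit disc that misses $\partial H_1'$. For small $u$, the part of the gap of $\tau$ along this disc lies in $U'$. In the original units its volume is at least $u'\eta_{d-1}r^{d-1}>2AV$, a contradiction. Hence $\Pi=\partial H_1'$. Since $H_1'\ne H_1$, we conclude that

$$H_1'=H_2,\qquad H_2'=H_1,\qquad x_0\in\Pi.$$

*Step 2: volume.* Return to the original units. Use coordinates $(z,t)$ in which $\Pi$ is horizontal and $H_1$ lies below it. Over the disc $D=\{\|z\|\le10r\}$, the gaps of $\tau$ and $\tau'$ have the forms $g_-<t<g_+$ and $g_-'<t<g_+'$. Both have vertical width at least $u'$. The direction of each patch tends to the vertical, so all four functions have $(1+2\gamma)$-Lipschitz gradients for small $u$.

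Put $h=\frac12(g_-+g_+-g_-'-g_+')$. Comparing the two gaps on each vertical line gives

$$\operatorname{vol}(U\triangle U')\ge\int_D\min\big\{|g_--g_-'|+|g_+-g_+'|,\ 2u'\big\}\ge2\int_D\min\{|h|,u'\}.\tag{5}$$

The point $x=(z_x,t_x)$ lies below the first gap and above the second, so $h(z_x)\ge u'$. Apply Proposition 3(c) to $h(z_x+s\,\cdot)/u'$ with $s=\sqrt{u'/(1+2\gamma)}$. It bounds (5) from below by $2(1-\delta/2)K_d\,u's^{d-1}$. This is at least $2(1-\delta)V$ if $\gamma_0$ is small, which proves (a).

*Step 3: counting.* By (5) and the choice of $L_0$, both $|g_--g_-'|$ and $|g_+-g_+'|$ are at most $2u$ on at least half of $D$. Each difference is within $O(r^2)=O(u)$ of an affine function. An affine function that is $O(u)$ on half of a disc is $O(u)$ on the whole disc. Hence both differences are $O(u)$ on $D$, and their gradients are $O(\sqrt u)$.

By (3), the normals to the surface $\{\varphi=0\}$ are within $O(\sqrt u)$ of the direction $e$, and its points $y$ satisfy $a=\langle y,e\rangle+O(u)$. Thus the directions of $P_2',P_1'$ are within $O(\sqrt u)$ of those of $P_1,P_2$, respectively, and their offsets are within $O(u)$. This leaves boundedly many directions and offsets. The number of profiles does not depend on $u$, so (b) follows. □

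Let $C$ be a cluster that meets $W$. The *true template* for $(W,C)$ consists of the patch $P_1$ given by Proposition 6 for $C$ and the patch $P_2$ given for the other cluster meeting $W$. By (F3) there is at most one other such cluster. If there is none, we take $P_2=\emptyset$. Proposition 6 shows that this pair is a template and that

$$S\cap W\subset U,\qquad\operatorname{vol}(U\setminus S)\le6\gamma u\,\eta_{d-1}(20r)^{d-1}.\tag{6}$$

**Proposition 9 (Comparison of likelihoods).** *If $\tau$ is a true template and $\tau'$ is any template in the same window, then*

$$\mathrm P\big(\mathcal L(\tau')\ge\mathcal L(\tau)\big)\le\exp\Big(-\tfrac12nI\operatorname{vol}(U\triangle U')+np\operatorname{vol}(U\setminus S)\Big).$$

*Proof.* Put $v_1=\operatorname{vol}(U\setminus U')$, $v_2=\operatorname{vol}(U'\setminus U)$ and $v_3=\operatorname{vol}(U\setminus S)$. The probability is at most

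$$\mathrm E\sqrt{\frac{\mathcal L(\tau')}{\mathcal L(\tau)}}=e^{n(p-q)(v_1-v_2)/2}\Big(1-\big(1-\sqrt{q/p}\big)\int_{U\setminus U'}f+\big(\sqrt{p/q}-1\big)\int_{U'\setminus U}f\Big)^n.$$

If $q=0$, the last term is absent, since almost surely no point falls outside $S$. The first integral is at least $p(v_1-v_3)$, and the second is at most $qv_2$. So the logarithm of the right side is at most $n$ times

$$\tfrac12(p-q)(v_1-v_2)-(p-\sqrt{pq})(v_1-v_3)+(\sqrt{pq}-q)v_2\le-\tfrac12I(v_1+v_2)+pv_3.\qquad\square$$

## 5 Hidden gaps

Proposition 5 concerns a few misplaced points. When $\lambda$ is small, the entire gap can be hidden. We place it along a random surface and return the missing mass to its immediate surroundings. Two such perturbations are nearly orthogonal, except where the two surfaces are almost tangent. A subcritical branching argument controls these tangencies.

**Proposition 10 (One cluster against two).** *Assume (2). For small $u$ there are a density $f_0\in\mathcal P(u)$ with one cluster and a random density $f_F\in\mathcal P(u)$ with two clusters, with the following properties. Both vanish outside their clusters, and all cluster masses are bounded away from zero. For some $c>0$, the total variation distance between the laws of the two samples, with $F$ unobserved, tends to zero as $u\to0$, uniformly in $n\le cu^{-(d+1)/2}$.*

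*Proof. Step 1: construction.* Let $f_0$ be uniform on $B(0,6)$. Its value $p_0$ is at least $2p$.

Choose a bounded function $\omega$ on $\mathbb R$ with compact support such that $\omega=-1$ on $(-1,1)$, $\omega\ge-1/2$ elsewhere, and $\int s^j\omega(s)\,ds=0$ for $0\le j<2d$. To obtain one, add to $-\mathbf 1_{(-1,1)}$ the polynomial of degree less than $2d$ on $[T,2T]$ that cancels these moments. Its supremum norm is $O(1/T)$.

Let $\Sigma$ be the sphere of radius $\rho=u^{-1/2}$ around 0, and put $\alpha=2-1/d$. For an integer $b\ge2$ chosen below, let $\ell_j=b^j$, and define $J$ by $\ell_J\le\rho<\ell_{J+1}$. Take a smooth $\psi$ that equals 1 near $[0,1]^d$ and is supported in $(-\frac12,\frac32)^d$. Set $F=\sum_{j=1}^JF_j$, where

$$F_j(y)=\epsilon\,\ell_j^\alpha\sum_{z\in\mathbb Z^d}\psi(y/\ell_j-z)\big(\xi_{j,z}+\langle\zeta_{j,z},\,y/\ell_j-z\rangle\big)$$

and the pairs $(\xi_{j,z},\zeta_{j,z})$ are independent and uniform on $[-1,1]^{d+1}$.

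The derivatives of $F_j$ of order $i$ are $O(\epsilon\ell_j^{\alpha-i})$. Hence $F=O(\rho^\alpha)$, its gradient is $O(\rho^{\alpha-1})$, and its derivatives of each order $i\ge2$ are $O(\epsilon)$. The same bounds hold for covariant derivatives on $\Sigma$. None of these constants depends on $b$.

On $B(0,6)$ use the coordinates

$$y=\rho\,\frac{x}{\|x\|}\in\Sigma,\qquad s=\frac{\|x\|^d-3^d}{d\,3^{d-1}u}.$$

In these coordinates $dx=3^{d-1}u^{(d+1)/2}\,ds\,dy$. Define $f_F=p_0\big(1+\omega(s-F(y))\big)$. This is a probability density that vanishes where $|s-F(y)|<1$ and is at least $p$ elsewhere in $B(0,6)$.

As radial graphs, the surfaces $s=F(y)\pm1$ converge to the sphere of radius 3 in $C^1$, and they are within $O(\epsilon)+o(1)$ of it in $C^2$. Their distance is $(2+o(1))u$. Fix $\epsilon$ so small that they are convex with principal curvatures below 1. The inner body and the outer shell are then clusters, and $f_F\in\mathcal P(u)$.

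*Step 2: second moment.* Let $F'$ be an independent copy of $F$, and put

$$h=F-F',\qquad\Psi_0(t)=\int\omega(s)\,\omega(s+t)\,ds,\qquad Z=\int_\Sigma\Psi_0(h).$$

Under $f_0$, the second moment of the likelihood ratio equals

$$\mathrm E\Big(\int f_Ff_{F'}/f_0\Big)^n\le\mathrm E\,e^{\beta|Z|},\qquad\beta=3^{d-1}p_0\,n\,u^{(d+1)/2}.\tag{7}$$

By the Cauchy–Schwarz inequality, it suffices to show that the right side tends to 1 for some fixed $\beta>0$.

*Step 3: only near-tangencies contribute.* The first $2d$ moments of $\Psi_0$ vanish. It therefore has successive primitives $\Psi_1,\dots,\Psi_{2d}$, and all these functions are supported in one interval $[-T',T']$.

From now on $\nabla$ is the gradient on $\Sigma$. Put $G=(1+\|\nabla h\|^2)^{1/2}$. For smooth $a$ and $j<2d$, the divergence theorem gives

$$\int_\Sigma a\,\Psi_j(h)=\int_\Sigma\frac a{G^2}\,\Psi_j(h)-\int_\Sigma\operatorname{div}\Big(\frac{a\nabla h}{G^2}\Big)\Psi_{j+1}(h).$$

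The derivatives of $h$ of each order at least two are bounded. Hence $G^{-2}$, $\nabla h/G^2$ and their derivatives are $O(G^{-1})$. If $a$ and its derivatives are $O(G^{-i})$, then the two new coefficients and their derivatives are $O(G^{-i-1})$. Starting from $a=1$ and applying the identity $2d$ times, we obtain

$$|Z|\le c'\int_\Sigma\mathbf 1\{|h|\le T'\}\,G^{-2d}.\tag{8}$$

*Step 4: near-tangencies die out.* For $0\le j\le J$, a *cube of level $j$* is a cube $\ell_j(z+[0,1)^d)$ that meets $\Sigma$. Let $h_j=\sum_{i>j}(F_i-F_i')$. Call a cube $Q$ of level $j$ *flat* if some $y\in Q\cap\Sigma$ satisfies

$$|h_j(y)|\le\Lambda\ell_j^\alpha,\qquad\|\nabla h_j(y)\|\le\Lambda\ell_j^{\alpha-1}.\tag{9}$$

The remainder $h-h_j$ is $O(\ell_j^\alpha)$, with gradient $O(\ell_j^{\alpha-1})$. We can therefore fix $\Lambda$, independently of $b$, so that wherever (9) fails we have $|h|>T'$ or $\|\nabla h\|\ge\ell_j^{\alpha-1}$.

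A cube is *active* if it and all its ancestors are flat. Let $A_j$ be the number of active cubes of level $j$. These cubes are determined by the $\sigma$-field $\mathcal F_j$ generated by the coefficients of levels above $j$. All cubes of level $J$ are active, and $A_J=O(b^d)$.

Fix a cube $Q$ of level $j<J$ and a point $y_Q\in Q\cap\Sigma$. The Hessian of $h_j$ on $\Sigma$ is $O(\ell_j^{\alpha-2})$. So if $Q$ is flat, then (9) holds at $y_Q$ with a larger constant. Condition on all coefficients except the pair $(\xi,\zeta)$ that belongs to the parent of $Q$ in $F_{j+1}$. The gradient condition confines a $(d-1)$-dimensional projection of $\zeta$ to a ball of radius $O(b^{1-\alpha})$. Given $\zeta$, the other condition confines $\xi$ to an interval of length $O(b^{-\alpha})$.

A parent has $O(b^{d-1})$ children that meet $\Sigma$. Its number $Y$ of flat children therefore satisfies

$$\mathrm E[Y\mid\mathcal F_{j+1}]=O\big(b^{\,(d-1)-(d-1)(\alpha-1)-\alpha}\big)=O(1/b),$$

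with a constant independent of $b$. Fix $b$ so that this expectation is at most $1/8$.

Parents whose indices agree modulo 3 use disjoint sets of coefficients of level $j+1$, so their variables $Y$ are conditionally independent. Since $Y\le b^d$, we have $e^{3^dtY}\le1+2\cdot3^dtY$ for $0\le t\le(3b)^{-d}$. Hölder's inequality over the $3^d$ residue classes gives, for such $t$,

$$\mathrm E\big[e^{tA_j}\mid\mathcal F_{j+1}\big]\le e^{tA_{j+1}/4}.\tag{10}$$

Assign each $y\in\Sigma$ to the smallest active cube containing it. If this cube has level $j\ge1$, then (9) fails at $y$ on level $j-1$. As $\alpha-1\ge1/2$, the integrand in (8) is then at most $\ell_{j-1}^{-d}$. On level 0 it is at most 1. The part of $\Sigma$ in a cube of level $j$ has area $O(\ell_j^{d-1})$. Hence

$$|Z|\le c_1\sum_{j=0}^J2^{-j}A_j$$

for a constant $c_1$.

Choose $\beta$ so that $t=\beta c_1\le\frac12(3b)^{-d}$, and apply (10) for $j=0,1,\dots,J-1$ in turn. By induction, the coefficient of $A_j$ at step $j$ is at most $2t\,2^{-j}$. Thus $\mathrm E\,e^{\beta|Z|}\le\exp(2t\,2^{-J}A_J)$. This tends to 1, because $A_J$ is bounded and $J\to\infty$. □

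## 6 Asymptotic analysis

We now combine the bounds. Throughout this section $d\ge2$, $\kappa$, $R$ and $0\le q<p$ are fixed, and

$$\lambda=n\,K_d\,(\sqrt p-\sqrt q)^2\,\kappa^{(d-1)/2}u^{(d+1)/2}.$$

### 6.1 Identification of all clusters

**Theorem 11 (Optimal probability of identification).** *For every $\delta\in(0,1)$ there are parameters $L,\gamma$ and constants $c,c',u_0>0$ such that the following holds for $u\le u_0$.*

*(a) For all $n$ and all $f\in\mathcal P(u)$, the graph $G_{\rm lik}$ identifies the clusters and has exactly $m$ components with probability at least*

$$1-c'(\kappa/u)^{(d-1)/2}e^{-(1-\delta)\lambda}.$$

*(b) If (2) holds and $n\ge\kappa/u$, then*

$$\mathcal E_n(u)\ge c\min\big\{1,\ (\kappa/u)^{(d-1)/2}e^{-(1+\delta)\lambda}\big\}.$$

*Proof.* (a) We prove the bound with $2\delta$ in place of $\delta$. We may assume $\lambda\ge\frac12\log(1/u)$, since the bound is trivial otherwise. Then $u^{-2d}\le e^{4d\lambda}$.

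Put $A=4d+2$. First choose $L\ge L_0$ with $c_dL^{d-1}\ge A$. Then choose $\gamma\le\gamma_0$ so small that (6) gives $p\operatorname{vol}(U\setminus S)\le\delta IV$. The event of Proposition 7 fails with probability $O(e^{-\lambda})$.

Suppose that this event holds and that every true template has a strictly larger likelihood than each of its rivals. Let $x$ be a sample point in a cluster $C$ but outside the core, and let $W$ be the window of its cell. The true template $\tau=(P_1,P_2)$ for $(W,C)$ competes in the maximization for $x$. The chosen template is therefore not a rival of $\tau$.

If $e$ is the chosen direction and $y=x-10re$, it follows that $B(y,7r)\subset P_1$. Proposition 6 then gives $B(y,6r)\subset C$. The cell of $y$ contains a core point, so the core point nearest to $y$ lies in $C$. Points outside the core have degree one and cannot join two components. Hence $G_{\rm lik}$ identifies the clusters and has $m$ components.

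It remains to bound the probability that some rival is at least as likely as its true template. There are at most $u^{-2d}$ pairs of a true template and a rival. By Proposition 9, those with $\operatorname{vol}(U\triangle U')>2AV$ contribute at most

$$u^{-2d}e^{-(A-\delta)\lambda}\le e^{-\lambda}.$$

A true template has rivals only if $P_1\ne W$, which forces $W$ to meet $\partial S$. By (F3) there are $O(u^{-(d-1)/2})$ such windows. By Proposition 8, each has $O(1)$ remaining rivals, and these satisfy $\operatorname{vol}(U\triangle U')\ge2(1-\delta)V$. By Proposition 9 they contribute $O(u^{-(d-1)/2}e^{-(1-2\delta)\lambda})$ in total.

(b) Apply Proposition 5 and the inequality $1-e^{-x}\ge\frac12\min\{1,x\}$. If $\lambda<1$, use that $u^{-(d-1)/2}\lambda$ is a constant multiple of $nu\ge1$. The term $3e^{-cn}$ is $o(e^{-2\lambda})$ uniformly in $n\ge1/u$, and can be absorbed. □

For fixed small $u$ and $n\to\infty$, the theorem determines the best exponential rate of the failure probability up to a factor $1\pm\delta$. This rate is the criterion by which Maier et al. (2007) choose $k$. Letting $u\to0$ gives the threshold.

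**Corollary 12 (Sharp threshold).** *Let $\delta\in(0,1)$, $u\to0$ and $n\to\infty$, and let $n^*(u)$ be given by (1).*

*(a) If $n\ge(1+\delta)n^*(u)$, then $G_{\rm lik}$, with suitable fixed $L$ and $\gamma$, identifies the clusters with probability tending to one, uniformly on $\mathcal P(u)$.*

*(b) If (2) holds and $n\le(1-\delta)n^*(u)$, then $\liminf\mathcal E_n(u)\ge1/2$. If in addition $nu\to\infty$, then $\mathcal E_n(u)\to1$.*

*Proof.* Part (a) follows from Theorem 11 applied with $\delta/3$. The second claim of (b) follows from Proposition 5. For the first claim, it remains to treat $n\le cu^{-(d+1)/2}$. In the setting of Proposition 10, the correct partition has one block under $f_0$. Under $f_F$ it has two blocks with probability tending to one. The two failure probabilities therefore sum to at least $1-o(1)$. □

The classes $\mathcal P(u)$ are nested, so the true gap need not be known. One may build the graph for the smallest $u$ that part (a) allows at the given sample size.

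### 6.2 The number of clusters

**Theorem 13 (Sample size for counting the clusters).** *There are constants $0<\lambda_1<\lambda_2$ such that the following holds as $u\to0$.*

*(a) Let $\lambda\ge\lambda_2$, $\gamma=1/12$ and $L^{d-1}=\log(\kappa/u)$. With probability tending to one, uniformly on $\mathcal P(u)$, the core graph has exactly $m$ components, one inside each cluster. It contains all sample points of depth at least $5L\sqrt{\kappa u}$.*

*(b) If (2) holds and $\lambda\le\lambda_1$, then every estimator of $m$ errs with probability at least $1/2-o(1)$ on some density in $\mathcal P(u)$, even if $m\in\{1,2\}$ is known.*

*Proof.* With these parameters $r\to0$, and the failure probability in Proposition 7 is at most $u^{\,c_d\lambda-c_\gamma-2d}$. This proves (a). Part (b) follows from Proposition 10. □

## 7 Conclusions and further work

For smooth clusters with a narrow gap, in fixed dimension and under condition (2), the worst-case difficulty is governed by the single number $\lambda$. When $\lambda$ is small, one cluster cannot be told from two. When $\lambda$ exceeds a constant, the clusters can be counted and recovered up to a thin collar. When $\lambda$ passes $\frac{d-1}2\log(\kappa/u)$, every cluster point can be placed correctly. The standard graphs need more points by a factor of order at least $(\kappa/u)^{(d-1)/2}$, and no choice of $k$ or $\varepsilon$ avoids this.

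Several questions remain. First, $G_{\rm lik}$ uses the bounds $\kappa$, $p$ and $q$, and its list of templates, although polynomial in size, is too large for practical use. A fast construction that adapts to these parameters would be valuable. Second, Proposition 2 is explicit in $d$, but the sharp results keep $d$ fixed. Third, our threshold is a worst case over the class, and particular shapes may be easier. Finally, we have not determined whether counting the clusters also has a sharp threshold.
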